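\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\Vert #2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mon}{Mon}

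\title{Gaussian Schr\"odinger Bridges Have a Closed Form\\ Exactly on Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger bridge between two Gaussian measures on $\R^d$ can be written with one
$d\times d$ matrix square root. Bunne, Hsieh, Cuturi and Krause proved this for linear
diffusions with scalar coefficients, and it has since been extended to references that are
Markov on a tree. We determine where such formulas end. We allow any Gaussian reference
process and any number of Gaussian marginals on jointly nondegenerate linear observations.
If the conditional independence graph of the observations is a forest, then the mean,
covariance and drift of the bridge are explicit. For \emph{every} reference whose graph has
a cycle, we prove that the bridge cannot be expressed by radicals, exponentials, logarithms
and antiderivatives. If the couplings on a chordless cycle have rank $d$, this remains true
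when eigendecompositions of all matrices of size less than $5^{\lfloor d/2\rfloor}$ are
allowed. In particular, an isotropic Gaussian reference has closed-form bridges through
every three snapshots if and only if it is Markov.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the process closest in relative entropy to a given reference,
among those with prescribed marginals \citep{leonard}. Explicit solutions are rare, and the
Gaussian ones serve as benchmarks and as starting points for numerical methods. The main
theorem of \citet[Theorem~3]{bunne} gives the mean, covariance and drift of the bridge
between two Gaussian measures on $\R^d$ for the reference
\begin{equation}\label{eq:scalar}
\dd Y_t=(c_tY_t+\alpha_t)\,\dd t+g_t\,\dd W_t ,\qquad c_t\in\R,\quad g_t>0 .
\end{equation}

In trajectory inference there are usually more than two snapshots, and one often wants a
reference with momentum or with smooth paths \citep{ccgr,hong}. The observed process is
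then not Markov. The closed form has been extended several times (see
Section~\ref{sec:related}), but to our knowledge it was not known which references admit
one. We answer this question. Our \textbf{contributions} are as follows.

\begin{enumerate}
\item We strengthen the theorem of \citet{bunne} to a dichotomy for arbitrary Gaussian
references and any number of marginals (Theorem~\ref{thm:main} and
Corollary~\ref{cor:iff}). On forests the bridge is explicit, including its path-dependent
drift; this half is assembled from known ingredients. The new half is that a cycle always
destroys the closed form. No reference is exceptional.

\item We show that the failure is exponential in the dimension. The Galois group of the
problem with three marginals on $\R^k$ contains the symmetric group on $5^k$ letters
(Theorem~\ref{thm:triangle}). Hence functions of block matrices, such as those that solve
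algebraic Riccati equations, cannot give a formula valid in all dimensions.

\item For isotropic references we deduce that closed-form solvability is equivalent to the
Markov property (Corollary~\ref{cor:markov}). This settles the question for fractional and
integrated Brownian motion and for Mat\'ern processes.
\end{enumerate}

\section{Preliminaries on Gaussian Couplings and Closed Forms}

Given block sizes $d_1,\dots,d_m$ with sum $n$, we split the symmetric $n\times n$ matrices
as $\cS=\cD\oplus\cO$. Here $\cD$ consists of the block-diagonal matrices and $\cO$ of
those with zero diagonal blocks. We write $A=A_\cD+A_\cO$. The two spaces are orthogonal
for the pairing $\tr(AB)$. Entries are real, except in Section~\ref{sec:geometry} and
Appendix~\ref{app:triangle}. The symmetric and alternating groups are $\fS_q$ and $\fA_q$.

\subsection{Static Couplings of Two Gaussians}

Put $\phi(x)=2/(1+\sqrt{1+4x})$. For $\Sigma_1,\Sigma_2\succ0$ and any
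$B\in\R^{d_1\times d_2}$, the matrix
\begin{equation}\label{eq:two}
\begin{bmatrix}\Sigma_1&F\Sigma_2\\ \Sigma_2F^\top&\Sigma_2\end{bmatrix},
\qquad F=\phi(\Sigma_1B\Sigma_2B^\top)\,\Sigma_1B,
\end{equation}
is positive definite, and the upper right block of its inverse is $-B$. This is the formula
of Gaussian entropic transport \citep{bojilov,janati,mallasto,freulon}. Whitening and a
singular value decomposition reduce it to the fact that $z=b\,\phi(b^2)$ is the solution of
$z/(1-z^2)=b$ in $(-1,1)$.

\subsection{Closed Forms}

For $d\ge5$, a $d\times d$ matrix square root cannot be written in radicals of the entries.
Unsolvability by radicals therefore does not distinguish a problem from \eqref{eq:two}. We
use the following wider notion, which is representability by $N$-quadratures in the sense
of \citet{khovanskii}.

\begin{definition}\label{def:closed}
Let $N\ge1$. A real-analytic function $f(x_1,\dots,x_p)$ has an \emph{$N$-closed form} if,
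on a connected complex neighbourhood of some point of its domain, there are fields of
meromorphic functions $\C(x)=E_0\subset\dots\subset E_s\ni f$ with $E_{j+1}=E_j(\theta_j)$,
where each $\theta_j$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\theta_j$ has degree at most $N$ over $E_j$;
\item[(b)] $\partial_i\theta_j\in E_j$ for all $i$;
\item[(c)] $\theta_j\neq0$ and $\partial_i\theta_j/\theta_j\in E_j$ for all $i$.
\end{enumerate}
A matrix has an $N$-closed form if all its entries do.
\end{definition}

This allows arbitrary constants, arithmetic, radicals of every order, exponentials,
logarithms and antiderivatives in $x$, nested finitely often. It also allows eigenvalues
and eigenvectors of $N\times N$ matrices, and hence their square roots, exponentials and
logarithms. Each $E_j$ is closed under differentiation.

\section{The Multi-Marginal Gaussian Bridge Problem and Analysis Overview}

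\subsection{The Problem and Its Static Reduction}

Let $Y$ be a continuous Gaussian process in $\R^d$, indexed by $[0,1]$, with law $\QQ$. Fix
times $t_i$ and matrices $H_i\in\R^{d_i\times d}$ for $1\le i\le m$. The
\emph{observations} are the path functionals $\Xi_i=H_iY_{t_i}$. We assume that
$\Xi=(\Xi_1,\dots,\Xi_m)$ has law $\cN(\eta,\Gamma)$ under $\QQ$, with $\Gamma\succ0$.
Given means $\mu_i$ and covariances $\Sigma_i\succ0$, we study
\begin{equation}\label{eq:GSB}\tag{GSB}
\min\big\{\KL{\PP}{\QQ}\ :\ \Xi_i\sim\cN(\mu_i,\Sigma_i)\text{ under }\PP
\text{ for all }i\big\}.
\end{equation}
The problem of \citet{bunne} is the case \eqref{eq:scalar} with $\Xi=(Y_0,Y_1)$. There the
law of $Y_0$ does not affect the minimizer and may be taken standard Gaussian.

Write $\mu=(\mu_i)_i$ and $\Sigma=\diag(\Sigma_i)$. The \emph{couplings} of the reference
are the blocks $J_{ij}$ of
\[
J=-(\Gamma^{-1})_\cO .
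\]
Its \emph{graph} $\cG$ has an edge $i\sim j$ when $J_{ij}\ne0$, that is, when $\Xi_i$ and
$\Xi_j$ are dependent given the other observations. The next reduction is standard; see
\citet[Theorem~2.1]{naepels} for the static part. Appendix~\ref{app:static} contains a proof.

\begin{proposition}\label{prop:static}
For every $J\in\cO$ and every positive definite $\Sigma\in\cD$ there is exactly one
$C=C(\Sigma,J)\succ0$ with
\begin{equation}\label{eq:static}
C_\cD=\Sigma,\qquad (C^{-1})_\cO=-J .
\end{equation}
It is real-analytic and semialgebraic in $(\Sigma,J)$. With $R(J)=C(I,J)$, we have
\begin{equation}\label{eq:scale}
C(UU^\top,J)=U\,R(U^\top JU)\,U^\top
\end{equation}
for all invertible block-diagonal $U$. The unique solution of \eqref{eq:GSB} is given by
\begin{equation}\label{eq:density}
\frac{\dd\PP^\star}{\dd\QQ}\propto
\exp\Big(h^\top(\Xi-\mu)-\tfrac12(\Xi-\mu)^\top\Theta(\Xi-\mu)\Big),
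\end{equation}
where $h=\Gamma^{-1}(\mu-\eta)$ and $\Theta=C^{-1}-\Gamma^{-1}\in\cD$. Under $\PP^\star$ we
have $\Xi\sim\cN(\mu,C)$.
\end{proposition}

We say that \emph{the bridge has an $N$-closed form} if $\Sigma\mapsto C(\Sigma,J)$ has
one. The reference is fixed here, so anything computed from it alone counts as a constant.

\subsection{Technical Challenges and Related Work}\label{sec:related}

Three lines of work bear on the question.

\begin{itemize}
\item \textbf{Two marginals.} Linear diffusions with matrix coefficients are solved by
\citet{cgp} and \citet{zhang}. \citet{akyildiz} treat linear Gaussian transition kernels,
and \citet{freulon} treat correlated Gaussian reference couplings. In all of these, $\cG$
has at most one edge.

\item \textbf{Several marginals.} \citet{haasler} study bridges on trees. The closest
positive result is that of \citet{georgakis}, who assemble explicit Gaussian couplings
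along a tree for Markov references, even in Hilbert space. For general graphs,
\citet{naepels} characterize the solution by the implicit equations \eqref{eq:static}.

\item \textbf{Algebraic statistics.} For scalar blocks, \eqref{eq:static} is the dual
likelihood equation of a correlation matrix. \citet{amendola} count its complex solutions
for generic $J$ and $m\le9$, and find five when $m=3$. \citet{geiger} exhibit a Galois group
$\fS_5$ in a discrete graphical model. \citet{duff} develops Galois groups into a
complexity measure, close in spirit to the least $N$ in Definition~\ref{def:closed}.
\end{itemize}

Two difficulties remain. First, counting solutions does not suffice. With two marginals,
\eqref{eq:static} already has $2^d$ complex solutions, and $d$ independent scalar triangles
have $5^d$ solutions that are all found by solving quintics. We need a large \emph{simple}
group, in every dimension. Second, the reference is fixed, so a statement about generic
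$J$ leaves open the structured references used in practice.

\paragraph{Our approach.}
In Section~\ref{sec:geometry} we let both $\Sigma$ and $J$ vary on a triangle, and study how
the complex solutions of \eqref{eq:static} branch. In Section~\ref{sec:main} we return to a
fixed reference and degenerate only the marginals. Small variances delete vertices, large
variances contract edges, and marginals of low rank turn fixed couplings into variable
ones. Even cycles of scalar observations keep one invariant under these operations and need
a separate computation.

\section{The Branching Geometry of Three-Marginal Bridges}\label{sec:geometry}

\subsection{A Brief Review of Monodromy}

Take three blocks of size $k$ and complex entries. On the set $\cS^\times$ of invertible
symmetric matrices define
\[
\Phi(C)=C_\cD-(C^{-1})_\cO ,
\]
so that \eqref{eq:static} reads $\Phi(C)=\Sigma+J$. The differential of $\Phi$ at $I$ is the
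identity. Hence $\Phi$ is a finite unramified covering over the complement $\cU$ of some
algebraic hypersurface in $\cS$. Loops in $\cU$ permute a fibre and generate the
\emph{monodromy group} $\Mon_k$, which is transitive because $\cS^\times$ is irreducible. It
is the Galois group of the normal closure of the corresponding extension of function fields
\citep[Section~I]{harris}.

\subsection{The Monodromy of a Triangle}

We start with $k=1$. Conjugating by diagonal matrices, we may assume $\Sigma=I$. Put
$K=C^{-1}$, $z=C_{12}$, $w=K_{33}$ and $(a,b,c)=(J_{13},J_{23},J_{12})$. The third row of
$KC=I$ gives
\begin{equation}\label{eq:row}
C_{13}=\frac{a+bz}{w},\qquad C_{23}=\frac{b+az}{w},\qquad w^2-w=a^2+b^2+2abz ,
\end{equation}
and the Schur complement of $w$ in $K$ gives
\begin{equation}\label{eq:quintic}
c=\frac{z}{1-z^2}-\frac{ab}{w}.
\end{equation}
By \eqref{eq:row}, $(a,b,w)$ are rational coordinates for $C$. In these coordinates, $c$ is
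a rational function of $w$ that vanishes at infinity and has five simple poles, at $w=0$
and at $w^2-w=(a\pm b)^2$. So $\Phi$ has degree five, as found by \citet{amendola}. This
also shows that every bridge with three scalar observations has a $5$-closed form.

\begin{theorem}\label{thm:triangle}
For every $k\ge1$, the group $\Mon_k$ contains a subgroup isomorphic to $\fS_{5^k}$.
\end{theorem}

As in \citet{harris}, we find one transposition and then move it around. Two points $C,C'$
lie in the same fibre exactly when
\begin{equation}\label{eq:pair}
\Delta=C^{-1}-C'^{-1}\in\cD\qquad\text{and}\qquad Z=C'-C\in\cO .
\end{equation}
Call such a pair \emph{good} if $\Delta Z$ has $3k$ distinct eigenvalues, none equal to $0$
or $-4$.

\begin{lemma}\label{lem:key}
Good pairs over $\cU$ exist. For each of them, the transposition of $C$ and $C'$ belongs to
the monodromy group of their fibre.
\end{lemma}

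Direct sums of scalar triangles then supply $5^k$ points that are linked by good pairs. The
proofs are in Appendix~\ref{app:triangle}.

\paragraph{Remark.}
The third marginal enters in the construction of a simple branch point
(Lemma~\ref{lem:fold}). One coupling can be diagonalized by its singular value
decomposition. Three couplings around a triangle need not have any common invariant
subspace.

\section{Closed-Form Solvability of General Gaussian Schr\"odinger Bridges}\label{sec:main}

\subsection{References Driven by Brownian Motion}

A drift is defined once the reference has a driving noise. For that part of the theorem
only, suppose that
\begin{equation}\label{eq:volterra}
Y_t=y_t+\int_0^t g(t,s)\,\dd W_s ,
\end{equation}
where $W$ is a Brownian motion of any finite dimension, $y$ is a Gaussian process
independent of $W$, and the matrix kernels $g(t,\cdot)$ are deterministic and square
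integrable. This covers linear diffusions with degenerate noise as well as fractional
Brownian motion. Let $G_s$ be the matrix with block rows $H_ig(t_i,s)\mathbf 1_{s<t_i}$, and
put $\Gamma_t=\int_t^1G_sG_s^\top\dd s$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $X\sim\PP^\star$ solve \eqref{eq:GSB}, and let $C,\Theta,h$ be as in
Proposition~\ref{prop:static}.
\begin{enumerate}
\item The process $X$ is Gaussian. With $L_t=\Cov(Y_t,\Xi)\Gamma^{-1}$,
\begin{equation}\label{eq:moments}
\E X_t=\E Y_t+L_t(\mu-\eta),\qquad
\Cov(X_s,X_t)=\Cov(Y_s,Y_t)+L_s(C-\Gamma)L_t^\top .
\end{equation}
Under \eqref{eq:volterra}, it has the representation
\begin{gather}
X_t=\tilde y_t+\int_0^tg(t,s)\,(u_s\,\dd s+\dd\tilde W_s),\qquad
\dd M_t=G_t\,(u_t\,\dd t+\dd\tilde W_t),\notag\\
u_t=G_t^\top(I+\Theta\Gamma_t)^{-1}\big(h-\Theta(M_t-\mu)\big),\qquad
M_0=(H_i\tilde y_{t_i})_i .\label{eq:drift}
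\end{gather}
Here $\tilde W$ is a Brownian motion, and $\tilde y$ is an independent Gaussian process whose
moments are given by \eqref{eq:moments} with $y_t$ in place of $Y_t$ and the same $\Xi$.

\item Suppose that $\cG$ is a forest. For $i\sim j$ put
$F_{ij}=\phi(\Sigma_iJ_{ij}\Sigma_jJ_{ji})\,\Sigma_iJ_{ij}$. Then
\begin{equation}\label{eq:forest}
C_{ij}=F_{ii_1}F_{i_1i_2}\cdots F_{i_pj}\,\Sigma_j,\qquad
\Theta_{ii}=\Sigma_i^{-1}+\sum_{j\sim i}J_{ij}F_{ji}-(\Gamma^{-1})_{ii},
\end{equation}
where $i,i_1,\dots,i_p,j$ is the path from $i$ to $j$, and $C_{ij}=0$ if there is no path. If
all couplings have rank at most $r$, where $r\ge1$, the bridge has an $r$-closed form.

\item Suppose that $\cG$ is not a forest. Take any chordless cycle, and let $\rho\ge1$ be the
least rank of a coupling on it. Then the bridge has no $N$-closed form for
\[
N<5^{\max\{1,\lfloor\rho/2\rfloor\}} .
\]
The same holds for $\Theta$ and for the optimal value of \eqref{eq:GSB}, as functions of
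$\Sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since Definition~\ref{def:closed} is local, part~3
excludes a formula on every open set of covariances. By \eqref{eq:quintic}, its bound is
sharp for three scalar observations. The following two corollaries are proved in
Appendix~\ref{app:cor}. For the first, note that \eqref{eq:scale} extends $C$ continuously to
singular $\Sigma$.

\begin{corollary}\label{cor:iff}
If all nonzero couplings have the same rank $r$, the bridge has an $r$-closed form if and
only if $\cG$ is a forest. For arbitrary ranks, $\cG$ is a forest if and only if the
restriction of $C$ to rank-one marginals $\Sigma_i=v_iv_i^\top$ has a $1$-closed form in the
vectors $v_i$.
\end{corollary}

The references \eqref{eq:scalar} are isotropic, in the sense that their covariance kernel is
a multiple of the identity. In that class the criterion has a familiar meaning.

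\begin{corollary}\label{cor:markov}
Let $\Cov(Y_s,Y_t)=\kappa(s,t)I_d$, where $\kappa$ is continuous and strictly positive
definite on an interval $T\subset[0,1]$. Take $H_i=I$ and distinct times. The following are
equivalent:
\begin{enumerate}
\item[(i)] $Y$ is Markov on $T$;
\item[(ii)] for every finite set of times in $T$, the bridge has a $d$-closed form;
\item[(iii)] for every three times in $T$, the bridge has an $N$-closed form with
$N<5^{\max\{1,\lfloor d/2\rfloor\}}$.
\end{enumerate}
\end{corollary}

\paragraph{Examples.}
\begin{itemize}
\item For \eqref{eq:scalar} with $\Xi=(Y_0,Y_1)$, put $\tau_t=\exp\int_0^tc_s\,\dd s$ and
$v_t=\tau_1^2\int_t^1\tau_s^{-2}g_s^2\,\dd s$. Then $J_{12}=\sigma_\star^{-2}I$ with
$\sigma_\star^2=v_0/\tau_1$, and \eqref{eq:forest} gives
$C_{12}=\frac12\big((4\Sigma_1\Sigma_2+\sigma_\star^4I)^{1/2}-\sigma_\star^2I\big)$. The
second block of $M_t$ is $\tau_1\tau_t^{-1}X_t$ plus a deterministic vector. So the drift of
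$X$ is affine in $X_t$, with the symmetric matrix
$c_tI-g_t^2\tau_1^2\tau_t^{-2}(I+v_t\Theta_{22})^{-1}\Theta_{22}$. This recovers the theorem
of \citet{bunne}.

\item For two marginals $\cG$ is always a forest, whatever the memory of the reference.

\item Fractional Brownian motion with Hurst index $\ne\frac12$ and Mat\'ern processes with
smoothness $\neq\frac12$ are not Markov. They lose the closed form at three snapshots.

\item Integrated Brownian motion at the times $\frac13,\frac23,1$ has covariance proportional
to $\left[\begin{smallmatrix}2&5&8\\5&16&28\\8&28&54\end{smallmatrix}\right]\otimes I_d$.
The off-diagonal minors of the $3\times3$ factor are $46$, $12$ and $16$, so $\cG$ is a
triangle with $\rho=d$. For $d=30$, a dimension used in the single-cell experiments of
\citet{bunne}, any closed form must solve an equation of degree at least
$5^{15}>3\cdot10^{10}$.
\end{itemize}

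\section{Conclusion and Future Work}

The closed form for Gaussian Schr\"odinger bridges extends to all references whose graph is
a forest, and to no others. For couplings of full rank, one cycle raises the size of the
required eigenvalue problem from at most $d$ to exponential in $d$.

\paragraph{Limitations.}
Our lower bound concerns exact finite formulas. It does not exclude infinite series,
definite integrals with parameters, or theta functions. Nor is it an obstacle to numerical
approximation, since \eqref{eq:static} comes from a concave maximization. We have not
determined the full group $\Mon_k$ or the optimal exponent in Theorem~\ref{thm:main}.

\appendix

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}

The set $\{C\succ0:C_\cD=\Sigma\}$ is nonempty, convex and bounded. On it, the function
\begin{equation}\label{eq:concave}
\log\det C+\tr(JC)
\end{equation}
has negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has
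exactly one critical point, and the critical equation is $(C^{-1}+J)_\cO=0$. The solution is
analytic by the implicit function theorem, and its graph is semialgebraic. Identity
\eqref{eq:scale} follows from uniqueness.

Up to a constant, \eqref{eq:density} is the ratio of the densities of $\cN(\mu,C)$ and
$\cN(\eta,\Gamma)$ at $\Xi$. So $\PP^\star$ is feasible. Since $\Theta\in\cD$, the function
$\log(\dd\PP^\star/\dd\QQ)$ is a sum of quadratic functions of the individual $\Xi_i$, and
has the same finite mean under every feasible $\PP$. As in \citet{csiszar}, this gives
$\KL{\PP}{\QQ}=\KL{\PP}{\PP^\star}+\KL{\PP^\star}{\QQ}$, which proves optimality and
uniqueness. \qed

\section{The Branching Geometry: Proof of Theorem~\ref{thm:triangle}}\label{app:triangle}

Here $n=3k$, matrices are complex unless stated otherwise, and $K=C^{-1}$. We have
$\dd\Phi_C(E)=E_\cD+(KEK)_\cO$. Thus the kernel of $\dd\Phi_C$ consists of the $Z$ such that
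\begin{equation}\label{eq:kernel}
Z=C\Delta C,\qquad Z\in\cO,\quad\Delta\in\cD .
\end{equation}
For such a pair, $\tr\big((Z-\Delta)\,\dd\Phi_C(E)\big)=\tr\big((KZK-\Delta)E\big)=0$. So
$Z-\Delta$ annihilates the image of $\dd\Phi_C$.

Let $\mathcal B\subset\cD\times\cO$ be the Zariski open set on which $\Delta Z$ has $n$
distinct eigenvalues, none equal to $0$ or $-4$. It is nonempty. Indeed,
$Z_1=\left[\begin{smallmatrix}0&1&1\\1&0&2\\1&2&0\end{smallmatrix}\right]$ has eigenvalues
$-2$ and $1\pm\sqrt3$, so we can take $\Delta=I$ and
$Z=Z_1\otimes\diag(\zeta_1,\dots,\zeta_k)$ with generic $\zeta_\alpha$.

\subsection{A Simple Branch Point}

\begin{lemma}\label{lem:fold}
There is $C_*\in\cS^\times$ at which the kernel of $\dd\Phi$ is a line, spanned by
$Z=C_*\Delta C_*$, such that
\begin{enumerate}
\item[(i)] all eigenvalues of $\Delta C_*$ have positive real part;
\item[(ii)] $\tr\big((\Delta C_*)^3\big)\neq0$;
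\item[(iii)] $\Delta Z$ has $n$ distinct nonzero eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Perron--Frobenius argument for positive maps \citep{evans}. Let $B\in\cO$ be real,
with $B_{12}=B_{13}=I$ and with $B_{23}$ a nilpotent Jordan block. On real matrices in $\cD$
define $\mathcal T\Delta=(B\Delta B)_\cD$. This map is self-adjoint and preserves positive
semidefiniteness. Its largest eigenvalue is positive because $\tr(\mathcal TI)>0$. Rescale
$B$ so that this eigenvalue is $1$.

Write $\Delta=\Delta_+-\Delta_-$ and $|\Delta|=\Delta_++\Delta_-$ in terms of positive and
negative parts. Then
$\tr(|\Delta|\,\mathcal T|\Delta|)-\tr(\Delta\,\mathcal T\Delta)
=4\tr(\Delta_+\mathcal T\Delta_-)\ge0$.
By the Rayleigh principle, $\mathcal T$ has a nonzero fixed point $\Delta_0\succeq0$.

If $\Delta\succeq0$ is any nonzero fixed point, then
$\Delta_{ii}\succeq B_{ij}\Delta_{jj}B_{ij}^\top$. So $B_{ij}$ maps the range of
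$\Delta_{jj}$ into that of $\Delta_{ii}$. The three ranges therefore coincide, and they are
invariant under a Jordan block and its transpose. Hence they equal $\R^k$, and
$\Delta\succ0$. It follows that the fixed space is the line through $\Delta_0$, since a larger
one would contain a nonzero singular positive semidefinite matrix.

Put $C_0=I+\mathrm iB$, which is invertible. For $\Delta\in\cD$ we have
$(C_0\Delta C_0)_\cD=\Delta-\mathcal T\Delta$. By \eqref{eq:kernel}, the kernel at $C_0$ is the
line through $Z_0=C_0\Delta_0C_0$. The matrix $\Delta_0C_0$ is similar to
$\Delta_0+\mathrm i\Delta_0^{1/2}B\Delta_0^{1/2}$, whose Hermitian part is $\Delta_0\succ0$.
This gives (i) at $C_0$. Also
\[
\operatorname{Re}\tr\big((\Delta_0C_0)^3\big)
=\tr\Delta_0^3-3\tr(\Delta_0^2\,\mathcal T\Delta_0)=-2\tr\Delta_0^3\ne0,
\]
which gives (ii).

By (i), the Sylvester operator $E\mapsto E\Delta_0C_0+C_0\Delta_0E$ is invertible on $\cS$.
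So for every $(\Delta,Z)\in\cD\times\cO$ near $(\Delta_0,Z_0)$, the equation $C\Delta C=Z$ has
a solution $C_*$ near $C_0$. The kernel at $C_*$ contains $Z$, and it is a line by
semicontinuity. Conditions (i) and (ii) persist. Choosing $(\Delta,Z)$ in the dense set
$\mathcal B$ gives (iii).
\end{proof}

\subsection{One Transposition}

The next lemma must exclude all other branching over the same hypersurface, including
branching at infinity. As in the biduality theorem of projective geometry, the idea is to
recover the branch point from the normal to that hypersurface.

\begin{lemma}\label{lem:transposition}
Some loop in $\cU$ acts as the transposition of a good pair.
\end{lemma}

\begin{proof}
\textbf{The local model.}
At $C_*$ we have $\dd^2\Phi(Z,Z)=-2(KZKZK)_\cO$. Its pairing with $Z-\Delta$ is
$-2\tr((\Delta C_*)^3)\neq0$, so it is not in the image of $\dd\Phi$. By the Morse lemma with
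parameters, there are local holomorphic coordinates in which $\Phi$ is the fold
\[
(u,y)\longmapsto(s,y)=(u^2,y).
\]
Write $C_*(y)$ for the point $(0,y)$. The conclusions of Lemma~\ref{lem:fold} hold at
$C_*(y)$ for small $y$. The set $\{s=0\}$ lies in the hypersurface $\cS\setminus\cU$. Moving
to a nearby smooth point of that hypersurface, we get a polydisc in which
$\cS\setminus\cU=\{s=0\}$.

A loop around $s=0$ exchanges the two sheets $u=\pm\sqrt s$. For these, the differences in
\eqref{eq:pair} are $cu\Delta+O(u^2)$ and $cuZ+O(u^2)$, where $c\ne0$ and $(\Delta,Z)$ is the
kernel pair at $C_*(y)$. By (iii), the two sheets form a good pair for small $u\ne0$. It
remains to show that the loop fixes every other sheet.

\textbf{The leading singular term.}
Let $C(s,y)$ be a sheet in a cycle of length $e\ge2$. Write $P=\Sigma+J$ for the point with
coordinates $(s,y)$, and put $\Psi=K_\cD+C_\cO$. Then
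\begin{equation}\label{eq:CK}
C=\Sigma+\Psi_\cO,\qquad K=\Psi_\cD-J .
\end{equation}
The entries of $\Psi$ are algebraic functions of $P$. So $\Psi$ has a convergent expansion
$\sum_\nu\Psi_\nu(y)s^\nu$, with holomorphic coefficients and with exponents in
$\frac1e\mathbb Z$ that are bounded below. Call an exponent \emph{singular} if it is not a
nonnegative integer. Since $C$ is not single-valued, a singular exponent occurs in $\Psi$.
Let $\nu$ be the least one.

Since $K+J=K_\cD$, we have
\[
\dd\big(\log\det C+\tr(JC)\big)=\tr(K_\cD\,\dd\Sigma)+\tr(C_\cO\,\dd J)=\tr(\Psi\,\dd P).
\]
Thus the form $\tr(\Psi\,\dd P)=\omega_0\,\dd s+\sum_{j\ge1}\omega_j\,\dd y_j$ is closed.
Because $P$ is holomorphic in $(s,y)$, no singular exponent below $\nu$ occurs in $\omega_0$,
and for $j\ge1$ the coefficient of $s^\nu$ in $\omega_j$ is
$\tr(\Psi_\nu\,\partial_{y_j}P(0,y))$. Compare the coefficients of $s^{\nu-1}$ in
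$\partial_s\omega_j=\partial_{y_j}\omega_0$. As $\nu\ne0$ and $\nu-1$ is singular, we get
\[
\tr\big(\Psi_\nu(y)\,\partial_{y_j}P(0,y)\big)=0\qquad\text{for all }j\ge1 .
\]
The vectors $\partial_{y_j}P(0,y)$ span the image of $\dd\Phi$ at $C_*(y)$. Fix $y$ with
$\Psi_\nu(y)\neq0$, and let $(\Delta,Z)$ be the kernel pair at $C_*=C_*(y)$. After rescaling
this pair, $\Psi_\nu=Z-\Delta$. By \eqref{eq:CK}, the coefficients of $s^\nu$ in $C$ and $K$
are $Z$ and $-\Delta$, and no smaller singular exponent occurs in either.

\textbf{Identifying the sheet.}
If $\nu<0$, the coefficient of $s^{2\nu}$ in $KC=I$ is $-\Delta Z\ne0$, which is impossible.
So $\nu$ is positive and not an integer. Then $C$ and $K$ have limits $\bar C$ and
$\bar C^{-1}$ as $s\to0$. The coefficient of $s^\nu$ in $KC=I$ gives
$\bar C^{-1}Z=\Delta\bar C$, and hence
\[
(\Delta\bar C)^2=\Delta Z=(\Delta C_*)^2 .
\]
This identity is homogeneous in $(\Delta,Z)$, so we may return to the scaling in which (i)
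holds. Let $\xi_1,\dots,\xi_n$ be the eigenvalues of $\Delta C_*$. By (iii), $\Delta\bar C$ is
diagonal in the same basis as $\Delta C_*$, with eigenvalues $\pm\xi_j$. The matrices $\bar C$
and $C_*$ have the same diagonal blocks, so $\tr(\Delta\bar C)=\tr(\Delta C_*)$. Since
$\operatorname{Re}\xi_j>0$, all signs are $+$, and $\bar C=C_*$. The sheet therefore enters
the coordinate neighbourhood of the fold, and it is one of the sheets $u=\pm\sqrt s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

We show that the set $\mathcal P$ of good pairs is a connected complex manifold. For a good
pair put $T=C^{-1}C'$. Then
\begin{equation}\label{eq:T}
T+T^{-1}=2I+\Delta Z,\qquad C=Z(T-I)^{-1},\qquad C'=CT .
\end{equation}
Conversely, let $(\Delta,Z)\in\mathcal B$, and let $\lambda_1,\dots,\lambda_n$ be the
eigenvalues of $\Delta Z$. A solution $T$ of the first equation commutes with $\Delta Z$, so it
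is a polynomial in $\Delta Z$. It is specified by choosing, for each $j$, one of the two
distinct roots of $x+x^{-1}=2+\lambda_j$, and these roots differ from $1$. For any such $T$,
the matrices $C,C'$ in \eqref{eq:T} are invertible. They are symmetric because every
$Z(\Delta Z)^j$ is symmetric. They satisfy $C'-C=Z$ and
$C^{-1}-C'^{-1}=(I-T^{-1})(T-I)Z^{-1}=\Delta$.

Thus $\mathcal P$ is a covering of degree $2^n$ of the connected set $\mathcal B$. Consider the
points $(\Delta,\zeta Z)$, where $\zeta\in\C$ avoids $0$ and all $-4/\lambda_i$. The $j$-th
pair of roots is
\[
1+\tfrac12\zeta\lambda_j\pm\tfrac12\sqrt{\zeta\lambda_j(\zeta\lambda_j+4)} .
\]
A loop based at $\zeta=1$ that winds once around $-4/\lambda_j$, and around none of the other
excluded points, changes the $j$-th choice and no other. Hence $\mathcal P$ is connected.

The good pairs over $\cU$ form the complement of an analytic subset of $\mathcal P$. This
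complement is nonempty by Lemma~\ref{lem:transposition}, so it is connected. Join any good pair
over $\cU$ to the pair of Lemma~\ref{lem:transposition} by a path in it, and conjugate the loop
of that lemma by the image of the path in $\cU$. The resulting loop transposes the given pair.
\qed

\subsection{Proof of Theorem~\ref{thm:triangle}}

For $k=1$, the group $\Mon_1$ is transitive of prime degree five and contains a transposition,
so it is $\fS_5$. The ordered pairs of distinct points in a common fibre over $\cU$ therefore
form an irreducible variety of dimension six. The good pairs are a nonempty Zariski open subset
of it.

For general $k$, identify $\C^{3k}$ with $\bigoplus_{\alpha=1}^k\C^3$, where the $\alpha$-th
summand collects the $\alpha$-th coordinate of each block. Then
$\Phi(\bigoplus C^\alpha)=\bigoplus\Phi(C^\alpha)$. Generic symmetric $3\times3$ matrices
$P^1,\dots,P^k$ have the following properties.
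\begin{enumerate}
\item[(a)] Each $P^\alpha$ has five preimages, and any two of them form a good pair.
\item[(b)] For $\alpha\ne\beta$, the matrices $\Delta Z$ of a good pair over $P^\alpha$ and of a
good pair over $P^\beta$ have no common eigenvalue.
\item[(c)] For every choice of preimages $C^\alpha$, the differential of $\Phi$ on the full
space $\cS$ is invertible at $\bigoplus C^\alpha$.
\end{enumerate}
Property (a) follows from the previous paragraph. Property (b) fails only on a proper
subvariety of the product of two copies of the variety of good pairs, because $Z$ can be
rescaled in one factor. That subvariety has dimension less than $12$, so it does not dominate
the space of $(P^\alpha,P^\beta)$. The same count proves (c), since the differential is
invertible when all $C^\alpha=I$.

We have found $5^k$ regular points in one fibre, indexed by the words in $\{1,\dots,5\}^k$. By
(a) and (b), two words that differ in every position give a good pair. By (c) and the openness
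of goodness, these points and pairs persist over a nearby point of $\cU$. For any two words
there is a third that differs from both in every position. So the transpositions given by
Lemma~\ref{lem:key} are the edges of a connected graph on $5^k$ points, and they generate
$\fS_{5^k}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries for the Proof}

Fix $q\ge5$. Call a finite group \emph{$q$-free} if none of its subgroups has $\fA_q$ as a
quotient. Since $\fA_q$ is simple, this class is closed under subgroups, quotients and
extensions. It contains all abelian groups, and it contains $\fS_N$ for $N<q$.

All fields below contain $\C$. Call a finite extension $q$-free if the Galois group of its
normal closure is $q$-free. This property passes to subextensions, composita and base changes.
It also passes to towers $E\subset E'\subset E''$: every $E$-conjugate of $E''$ generates a
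$q$-free extension of the normal closure of $E'/E$, and hence so does their compositum.

Call a real-analytic function $f(x)$ on a connected open set $q$-free if $\C(x,f)/\C(x)$ is
finite and $q$-free, and apply this to matrices entrywise. By the identity theorem, the
property can be checked near any one point. Part (i) of the next lemma is classical Liouville
theory \citep{khovanskii}.

\begin{lemma}\label{lem:galois}
\leavevmode
\begin{enumerate}
\item[(i)] An algebraic function that has an $N$-closed form with $N<q$ is $q$-free.
\item[(ii)] If $L/E$ is $q$-free, so is the extension of residue fields for any discrete
valuation of $L$ that is trivial on $\C$ and nontrivial on $E$.
\item[(iii)] If $f(x)$ is $q$-free, and $x(y)$ is a $q$-free analytic map into the domain of
$f$, then $f(x(y))$ is $q$-free.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that each step $E_j(\theta)/E_j$ in Definition~\ref{def:closed} is transcendental
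or $q$-free. This is clear in case (a). In the other cases, suppose that $\theta$ has minimal
polynomial $X^e+c_1X^{e-1}+\dots+c_e$ over $E_j$, and differentiate the corresponding relation.
In case (b), minimality gives $\partial_i(e\theta+c_1)=0$ for all $i$, so $\theta\in E_j$. In
case (c), it gives $\partial_ic_e=e\,c_e\,\partial_i\theta/\theta$. Then $\theta^e/c_e$ is
constant and the extension is cyclic. This proves the claim.

Now $E_j(f)/E_j$ is $q$-free by downward induction on $j$. A transcendental step does not
change the Galois group of a polynomial over $E_j$. For a $q$-free step we use the tower
property.

(ii) Extend the valuation to the normal closure. Its residue field is normal over that of $E$,
and the Galois group of this residue extension is a quotient of the decomposition group
\citep[Chapter~I, \S7]{serre}. The residue field of $L$ lies between the two.

(iii) The map $(y,z)\mapsto x(y)+z$ is a submersion, so composition with it is an embedding of
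fields. Near $z=0$, the function $f(x(y)+z)$ therefore generates a $q$-free extension of
$\C(x(y)+z)$. By base change and the tower property, it is a $q$-free function of $(y,z)$. Now
set the coordinates of $z$ to zero one at a time, applying (ii) to the order of vanishing in
that coordinate.
\end{proof}

For $\ell\ge3$, let $R_\ell(B_1,\dots,B_\ell)$ be the matrix $R$ for a cycle of $\ell$ blocks of
size $k$, with the coupling $B_i\in\R^{k\times k}$ in position $(i,i+1)$. Indices are taken
modulo $\ell$.

\begin{lemma}[Contraction]\label{lem:contract}
Let $1\le p\le\ell-3$. The submatrix of
$R_\ell(\epsilon^{-2}I,\dots,\epsilon^{-2}I,B_{p+1},\dots,B_\ell)$ on the blocks
$p+1,\dots,\ell$ extends analytically in $(\epsilon,B)$ across $\epsilon=0$. Its value there is
$R_{\ell-p}(B_{p+1},\dots,B_\ell)$.
\end{lemma}

\begin{proof}
Regard the variable in \eqref{eq:concave} as the covariance of a centred vector
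$(x_1,\dots,x_\ell)$. For $j\le p$ substitute $x_j=x_{j+1}+\epsilon e_j$, and let $\tilde C$ be
the covariance of $(e_1,\dots,e_p,x_{p+1},\dots,x_\ell)$. For $\epsilon\neq0$ the constraints
become
\[
\E\,x_ix_i^\top=I\quad(i>p),\qquad
\E\big[x_{j+1}e_j^\top+e_jx_{j+1}^\top+\epsilon\,e_je_j^\top\big]=0\quad(j\le p).
\]
They imply $2\epsilon^{-2}\,\E\,x_j^\top x_{j+1}=2k\epsilon^{-2}-\E|e_j|^2$. So, up to a
constant, the objective is
\[
\log\det\tilde C-\sum_{j\le p}\E|e_j|^2+2\sum_{i>p}\E\,x_i^\top B_ix_{i+1}.
\]
The constraints and the two sums are affine in $\tilde C$, with coefficients polynomial in
$(\epsilon,B)$.

At $\epsilon=0$ we have $x_1=\dots=x_{p+1}$, and the constraints remain linearly independent as
equations between symmetric matrices. By Fischer's determinant inequality, the maximizer is
then $\tilde C=I\oplus R_{\ell-p}$. The Hessian is negative definite, so the implicit function
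theorem continues this critical point analytically in $(\epsilon,B)$. By concavity, the
continuation is the maximizer.
\end{proof}

\subsection{Parts 1 and 2}

\textbf{Moments.}
The density \eqref{eq:density} depends only on $\Xi$. Under $\QQ$, the Gaussian process
$Y_t-L_t\Xi$ is independent of $\Xi$. It keeps its law and its independence under $\PP^\star$,
while the law of $\Xi$ becomes $\cN(\mu,C)$. This gives \eqref{eq:moments}. The same argument
applies to $y$.

\textbf{Drift.}
We compute a Doob transform, as in \citet{baudoin}. Work on the probability space of $(y,W)$,
with $\mathcal F_t=\sigma(y,W_s:s\le t)$, and tilt it by the density $\varphi(\Xi)$ in
\eqref{eq:density}. Before tilting, $M_t=\E[\Xi\mid\mathcal F_t]$ satisfies
$M_0=(H_iy_{t_i})_i$ and $\dd M_t=G_t\,\dd W_t$. Given $\mathcal F_t$, the law of $\Xi$ is
$\cN(M_t,\Gamma_t)$.

Since $\Theta\succ-\Gamma^{-1}$ and $\Gamma_t\preceq\Gamma$, we have
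$I+\Gamma_t^{1/2}\Theta\Gamma_t^{1/2}\succ0$. So $I+\Theta\Gamma_t$ is invertible on $[0,1]$.
A Gaussian integral gives $\E[\varphi(\Xi)\mid\mathcal F_t]=\varphi_t(M_t)$, where
\[
\nabla\log\varphi_t(x)=(I+\Theta\Gamma_t)^{-1}\big(h-\Theta(x-\mu)\big).
\]
The function $\varphi_t(x)$ is smooth in $(\Gamma_t,x)$, and $\Gamma_t$ is absolutely
continuous. By It\^o's formula, the martingale $\varphi_t(M_t)$ has differential
$\varphi_t(M_t)\,u_t^\top\dd W_t$. By Girsanov's theorem, $\tilde W_t=W_t-\int_0^tu_s\,\dd s$ is
an $(\mathcal F_t)$-Brownian motion after tilting, and in particular it is independent of $y$.
Substitution into \eqref{eq:volterra} gives \eqref{eq:drift}.

\textbf{Forests.}
Let $p_i$ be the density of $\cN(0,\Sigma_i)$. For an edge, let $p_{ij}$ be the centred Gaussian
density with covariance \eqref{eq:two} built from $\Sigma_i,\Sigma_j,J_{ij}$. On a forest,
\[
\prod_ip_i\prod_{\text{edges }ij}\frac{p_{ij}}{p_ip_j}
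\]
is a Gaussian probability density that is Markov on $\cG$ and has marginals $p_i$ and $p_{ij}$.
The off-diagonal part of its precision matrix is $-J$, so its covariance is $C$. The regression
coefficient of block $i$ on a neighbour $j$ is $F_{ij}$, and the Markov property gives the
product in \eqref{eq:forest}. The $(i,i)$ block of $C^{-1}C=I$ gives the formula for
$\Theta_{ii}$.

The matrix $\Sigma_iJ_{ij}\Sigma_jJ_{ji}$ is similar to a positive semidefinite matrix of rank at
most $r$. Its nonzero eigenvalues are therefore roots of a polynomial of degree at most $r$ over
$\C(\Sigma)$. On an open set where their multiplicities are constant, Lagrange interpolation
writes $F_{ij}$ rationally in $\Sigma$, these eigenvalues and scalar square roots. This is an
$r$-closed form.

\subsection{Part 3}

Up to a constant, the optimal value is $\frac12(\tr(\Gamma^{-1}C)-\log\det C)$. Its differential
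in $\Sigma$ is $-\frac12\tr(\Theta\,\dd C)=-\frac12\tr(\Theta\,\dd\Sigma)$. Moreover
$C=(\Gamma^{-1}+\Theta)^{-1}$. So an $N$-closed form for the value or for $\Theta$ yields one
for $C$, and it suffices to treat $C$.

Put $k=\max\{1,\lfloor\rho/2\rfloor\}$ and $q=5^k$, and label the chordless cycle
$1,\dots,\ell$. Suppose that $C(\cdot,J)$ has an $N$-closed form with $N<q$. It is algebraic,
being analytic and semialgebraic, so it is $q$-free by Lemma~\ref{lem:galois}(i). We derive a
contradiction, using Lemma~\ref{lem:galois}(iii) for every substitution.

\textbf{Step 1: restriction to the cycle.}
By \eqref{eq:scale}, the function $U\mapsto R(U^\top JU)$ is $q$-free near $U=I$. It is analytic
on the whole space of block-diagonal $U$, so it is $q$-free there. Take $U_{ii}=[V_i,\,0]$ with
$V_i\in\R^{d_i\times k}$ for $i\le\ell$, and $U_{ii}=0$ otherwise. The cycle has no chords, and
coordinates without couplings contribute an identity summand to $R$. Hence
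\begin{equation}\label{eq:restricted}
(V_1,\dots,V_\ell)\longmapsto R_\ell\big((V_i^\top J_{i,i+1}V_{i+1})_{i\le\ell}\big)
\quad\text{is $q$-free.}
\end{equation}

\textbf{Step 2: $R_\ell$ is not $q$-free as a function of unrestricted couplings.}
If it were, $R_3$ would be $q$-free by Lemma~\ref{lem:contract}. Apply \eqref{eq:scale} with the
Cholesky factor of $\Sigma$, which needs only scalar square roots. Then the solution for three
blocks of size $k$ would be $q$-free jointly in the marginals and the couplings. This solution is
a local inverse of $\Phi$, so $\Mon_k$ would be $q$-free. This contradicts
Theorem~\ref{thm:triangle}.

\textbf{Step 3: the case $k\ge2$.}
All couplings on the cycle have rank at least $2k$. So for a generic real point $V^0$, each
$J_{i+1,i}V_i^0$ has rank $k$, and $[J_{\ell,\ell-1}V^0_{\ell-1},\,J_{\ell,1}V^0_1]$ has rank
$2k$. Keep $V_1=V_1^0$, and solve in turn
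\[
(J_{i+1,i}V_i)^\top V_{i+1}=B_i\quad(1\le i\le\ell-2),\qquad
[J_{\ell,\ell-1}V_{\ell-1},\,J_{\ell,1}V_1]^\top V_\ell=
\begin{bmatrix}B_{\ell-1}\\B_\ell^\top\end{bmatrix}.
\]
Each time, take the solution nearest to the corresponding block of $V^0$. For $B$ near the image
of $V^0$, all these linear systems have full row rank, and $V$ is a rational function of $B$. By
\eqref{eq:restricted}, $R_\ell$ is $q$-free, contrary to Step~2.

\textbf{Step 4: the case $k=1$ with $\ell$ odd.}
Choose vectors $v_i$ such that all $j_i=v_i^\top J_{i,i+1}v_{i+1}$ are nonzero, and put
$V_i=\sigma_iv_i$. The couplings in \eqref{eq:restricted} become $B_i=j_i\sigma_i\sigma_{i+1}$.
Near $B=(j_i)_i$ these equations are solved by
\[
\sigma_1=\Big(\prod_{i\le\ell}(B_i/j_i)^{(-1)^{i+1}}\Big)^{1/2},\qquad
\sigma_{i+1}=\frac{B_i}{j_i\sigma_i}.
\]
Again $R_\ell$ is $q$-free, contrary to Step~2.

\textbf{Step 5: the case $k=1$ with $\ell$ even.}
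Use the same recursion with $\sigma_1=1$. It parametrizes rationally all nonzero real couplings
that satisfy
\[
B_1B_3\cdots B_{\ell-1}=\lambda\,B_2B_4\cdots B_\ell,\qquad
\lambda=\frac{j_1j_3\cdots j_{\ell-1}}{j_2j_4\cdots j_\ell}\neq0 .
\]
If $\ell>4$, set $B_1=\dots=B_{\ell-4}=\epsilon^{-2}$. These factors cancel in the constraint,
and we apply Lemma~\ref{lem:contract}. In all cases, $R_4(a,b,a',b')$ is $5$-free on an open
piece of the hypersurface $aa'=\lambda bb'$, with coordinates $(a,b,a')$.

Let $z$ be the $(1,3)$ entry of $R_4$. Let $w,w'$ be the second and fourth diagonal entries of
its inverse. The computations behind \eqref{eq:row} and \eqref{eq:quintic} now give
\[
w^2-w=a^2+b^2+2abz,\qquad w'^2-w'=a'^2+b'^2+2a'b'z,\qquad
\frac z{1-z^2}=\frac{ab}w+\frac{a'b'}{w'} .
\]
Put $A=ab$, $A'=a'b'$, $u=A/w$, $u'=A'/w'$ and $\beta=a/b$, so that $a'/b'=\lambda/\beta$. With
$\gamma=\frac12(\beta+1/\beta)$ and $\gamma'=\frac12(\lambda/\beta+\beta/\lambda)$, the
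equations become
\[
A=u+2u^2(\gamma+z),\qquad A'=u'+2u'^2(\gamma'+z),\qquad u=\frac z{1-z^2}-u' .
\]
Thus $L=\C(\beta,z,u')$ contains $E=\C(\beta,A,A')$. The field $\C(a,b,a')$ is obtained from $E$
by adjoining the square roots $b$ and $b'$. So $L/E$ is finite and $5$-free. Both fields have
transcendence degree three, so their displayed generators are algebraically independent. We
apply Lemma~\ref{lem:galois}(ii) twice.

First take the order of vanishing along $1+2u'(\gamma'+z)=0$. The residue field of $L$ is
$\C(\beta,z)$. The residue of $A'$ is $0$, and that of $A$ is
\[
\bar A=\bar u+2\bar u^2(\gamma+z),\qquad \bar u=\frac z{1-z^2}+\frac1{2(\gamma'+z)} .
\]
The function $\bar A$ has a pole at $z=1$, so it is transcendental over $\C(\beta)$. The
valuation is therefore trivial on $\C(\beta,A)$ and positive on $A'$. Hence the residue field of
$E$ is $\C(\beta,\bar A)$.

Next take the order of vanishing along $\beta=\beta_0$, where $\beta_0=\sqrt\lambda\in\C$ if
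$\lambda\ne1$, and $\beta_0=2$ if $\lambda=1$. In both cases $\gamma=\gamma'$ and
$\gamma^2\neq1$ at $\beta_0$. The residue of $\bar A$ is
\[
f(z)=\frac{(z^2+2\gamma z+1)(1+\gamma z)}{(1-z^2)^2(z+\gamma)} .
\]
It is not constant, so as before the residue extension is $\C(z)/\C(f)$. This extension must be
$5$-free.

Since $\gamma^2\ne1$, the numerator of $f$ has simple roots and shares none with the
denominator. So $f$ has degree five. Its only multiple zero is $z=\infty$, of order two if
$\gamma\neq0$ and of order three if $\gamma=0$. The monodromy group of $f$ is thus a transitive
subgroup of $\fS_5$ that contains a transposition or a $3$-cycle. Every such subgroup contains
$\fA_5$. This contradiction completes the proof. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The first claim follows from Theorem~\ref{thm:main}, since
$r<5^{\max\{1,\lfloor r/2\rfloor\}}$.

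For the second, let $v=\diag(v_1,\dots,v_m)\in\R^{n\times m}$. By continuity in
\eqref{eq:scale}, the restriction of $C$ is $v\,R(v^\top Jv)\,v^\top$, where $R$ now has scalar
blocks. On a forest, \eqref{eq:forest} expresses it by square roots. Conversely, suppose that it
has a $1$-closed form. Multiplying by $(v^\top v)^{-1}v^\top$ and its transpose shows that
$R(v^\top Jv)$ has one too, so this function is $5$-free. If $\cG$ had a chordless cycle, setting
$v_i=0$ off that cycle would give \eqref{eq:restricted} with $k=1$. Steps 4 and 5 exclude this,
since they use only that the couplings on the cycle are nonzero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
For a Markov process observed at increasing times, $\Gamma^{-1}$ is block tridiagonal. So (i)
implies (ii), and (ii) implies (iii).

Assume (iii). All couplings are multiples of $I_d$, so by Theorem~\ref{thm:main} no three times
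give a triangle. Let $\varrho$ be the correlation function of $\kappa$; it satisfies
$|\varrho|<1$ off the diagonal. For all $s<t<u$ in $T$, at least one of the relations
\begin{equation}\label{eq:three}
\varrho_{su}=\varrho_{st}\varrho_{tu},\qquad
\varrho_{st}=\varrho_{su}\varrho_{tu},\qquad
\varrho_{tu}=\varrho_{st}\varrho_{su}
\end{equation}
holds. If $\varrho$ had a zero, we could choose, within a compact subinterval, a zero $(s,u)$
with $u-s>0$ minimal. All three relations would then fail for $s<t<u$. Hence $\varrho>0$.

Each relation in \eqref{eq:three} now makes its left side strictly the smallest of the three
correlations. So the relations define disjoint closed sets that cover the connected set of
triples $s<t<u$, and one of them holds for all triples. Letting $t\downarrow s$ excludes the
second, and letting $t\uparrow u$ excludes the third. The first is the classical covariance
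criterion for a Gaussian process to be Markov.
\end{proof}

\end{document}
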